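\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}

\title{Multi-Subspace Multi-Modal Diffusion Models:\\
Minimax Score Estimation Without Radius, Separation or Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Li, Jiang, Chen and Li model the data of a diffusion model as a union of $K$
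subspaces, the $k$-th carrying a mixture of $n_k$ Gaussians in dimension $d_k$
(MoLR-MoG). For data of radius $R$ and noise level $\gamma_t$, they bound the
score estimation error by a quantity of order
$R^4\gamma_t^{-6}\sqrt{\sum_k n_k}\sqrt{\sum_k n_kd_k}/\sqrt n$. We determine the
optimal error up to logarithms. It is $P/(n\gamma_t^2)$, where $P$ is the number
of latent mean and covariance parameters, equal to $2\sum_k n_kd_k$ for rank-one
modes. The upper bound needs no separation, no minimum weight and no bound on the
means or covariances, and the radius does not appear even inside a logarithm. We
also estimate the full ambient score when the labels and the subspaces are
unknown. The main tool is a dimension-free exponential inequality for the
difference of the scores of two finite Gaussian mixtures, which implies a reverse
log-Sobolev inequality. Our guarantees are statistical: the estimator is not
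computationally efficient.
\end{abstract}

\section{Introduction}

A diffusion model generates data by following the score of a noised data
distribution, so its sample complexity depends on how well this score can be
estimated. For general smooth densities on $\R^D$, the rate deteriorates
exponentially with $D$ \cite{oko}. Structure in the data removes this obstacle.
Chen et al.\ \cite{chen23} consider one linear subspace, and Wang et al.\
\cite{wang} consider a union of subspaces with one Gaussian on each. Yang et al.\
\cite{yang} put a Gaussian mixture on each subspace. They call this the mixture
of low-rank mixture of Gaussian (MoLR-MoG) modeling.

The estimation theorem of \cite{yang} (their Theorem 5.3) assumes that the
subspaces are known and that the data have radius $R$. It bounds the deviation of
the empirical squared score error from the population error, uniformly over the
parameters. Its leading term is
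\begin{equation}\label{eq:source}
C_1\,\frac{(R+s_tB_\mu)^4s_t^2}{\gamma_t^6}\,
\sqrt{\textstyle\sum_k n_k}\;\sqrt{\frac{\sum_k n_kd_k}{n}} .
\end{equation}
Here $s_t$ and $\gamma_t$ are the signal and noise scales, $B_\mu$ bounds the
means, and $C_1$ is the diameter of the parameter set. The same bound then holds
for the population error of an empirical minimizer. It is polynomial in the
dimensions, but it decays only as $n^{-1/2}$ and grows quickly as the noise
decreases. Moreover, the empirical loss involves the unknown true score. This
leaves two questions.

\smallskip
\emph{What is the smallest score error that $n$ samples allow under MoLR-MoG
modeling?}

\smallskip
\emph{Does an estimator need a bounded radius, labeled samples or known
subspaces to attain it?}

\smallskip
In this work we answer both up to logarithmic factors, the second when the latent
dimensions $d_k$ are of comparable size.

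\subsection{Our Contribution}

\textbf{The Minimax Estimation Error.}
Let $d_{k,l}$ be the rank of mode $l$ in subspace $k$, and let
$P=\sum_{k,l}d_k(1+d_{k,l})$. For the model and population loss of \cite{yang},
we construct an estimator that uses only the samples and has error
\[
O\!\left(\frac{P\,\log^4(nKd/\delta)}{n\,\gamma_t^2}\right),
\qquad d=\max_k d_k,
\]
with probability $1-\delta$ (Theorem \ref{thm:latent}). The constant is universal,
and the weights, means and covariances are arbitrary. If each subspace has at
least two modes and $n\ge\max_k\sum_l(1+d_{k,l})$, every estimator has worst-case
expected error at least $P/(64n\gamma_t^2)$ (Theorem \ref{thm:lower}). In
particular, for mixtures of $M\ge2$ arbitrary Gaussians in $\R^d$, the minimax
error is $\gamma_t^{-2}\min\{d,Md^2/n\}$ up to logarithms.

\smallskip\noindent
\textbf{Unknown Labels and Unknown Subspaces.}
We estimate the score in $\R^D$, including the gating between the experts, from
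unlabeled samples (Theorem \ref{thm:ambient}). Learning the subspaces adds at most
$D\sum_kd_k$ to the parameter count, and we give the matching lower bound. If no
mode is rare, $D$ disappears and the $d_k$ enter only through a logarithm.

\smallskip\noindent
\textbf{A Dimension-Free Inequality for Scores.}
Standard fast-rate arguments lose a factor of the dimension in this problem
(Remarks \ref{rem:hellinger} and \ref{rem:uniform}). We avoid the loss by showing
that a likelihood ratio of two finite Gaussian mixtures controls an exponential
moment of their score difference (Theorem \ref{thm:key}). The constant depends
only on the number of components and the accuracy, and only logarithmically.

\section{Related Work}

\textbf{Estimation Error for Structured Data.}
The closest work after \cite{yang} is that of Wu and Cai \cite{wucai}. They allow
any $\sigma$-subgaussian law on each of $K$ unknown subspaces. At noise variance
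$t$, their score error is
$\widetilde O\bigl(DK^3n^{-1}(t^{-1}+\sigma^{d\vee2}t^{-(d\vee2)/2-1})\bigr)$.
Their class is nonparametric, and the bound is exponential in $d$ at small noise.
Yakovlev and Puchkin \cite{yp} prove nonparametric rates for denoising score
matching near a manifold. Liu \cite{liu} finds sharp score rates for Gaussian
location mixtures under tail constraints, with constants that depend on the
dimension. For finite mixtures, \cite{cks,gkl} give score-based algorithms with
running-time guarantees, using many more samples than there are parameters. For
\emph{density} estimation in total variation, Ashtiani et al.\ \cite{ashtiani}
show that $\widetilde\Theta(Md^2/\epsilon^2)$ samples are necessary and
sufficient. We know of no earlier counterpart of their theorem for the score at a
fixed noise level.

\smallskip\noindent
\textbf{Comparison of Scores and Densities.}
Bounds on the score error in terms of Hellinger distance go back to Jiang and
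Zhang \cite{jz} and were sharpened by Chen and Wu \cite{chenwu}. The multivariate
versions \cite{sg,wwy} depend on the dimension. Lee and Ma \cite{leema} compare
$f$-divergences of location mixtures with constants that are free of the dimension
but depend on the radius. Our heat-flow calculation adapts that of Klartag and
Putterman \cite{kp} for a log-concave reference measure; see also \cite{ko}.
Baliga \cite{baliga} controls a similar quotient under uniform bounds on the
curvature and the posterior covariance. Mixtures with distant modes satisfy none
of these hypotheses with uniform constants. We replace them by an exponential
moment bound (Lemma \ref{lem:mix}).

\smallskip\noindent
\textbf{Tools Behind the Estimator.}
Encoding a Gaussian by a few sample points and a few bits is the sample
compression method of \cite{ashtiani}. Our selection rule is a variant of
$\rho$-estimation \cite{bbs} with Huber's clipped likelihood ratio \cite{huber}.
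Adding the query to the sample is the leave-one-out argument of \cite{hlw}; for
empirical Bayes see \cite[Lemma 5]{pw}. The conversion to high probability, by
suffix averaging and two martingales, is due to Aden-Ali et al.\ \cite{acsz}. We
prove the versions of these tools that we use.

\section{Preliminaries}

At time $t$ the forward process has the form $x_t=s_tx_0+\gamma_tZ$, where
$s_t,\gamma_t>0$ are known and $Z$ is standard Gaussian. Let $p_t$ be the density
of $x_t$. We fix an arbitrary $t$ and normalize the noise. Put $X=s_tx_0/\gamma_t$,
and let $p$ be the density of $Y=X+Z$. Then
$\nabla\log p_t(x)=\gamma_t^{-1}(\nabla\log p)(x/\gamma_t)$, so squared score errors
for $p_t$ are $\gamma_t^{-2}$ times those for $p$. Tweedie's formula reads
\begin{equation}\label{eq:tweedie}
\nabla\log p(Y)=-\E[Z\mid Y].
\end{equation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for universal
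constants that may change from line to line.

\subsection{MoLR-MoG Modeling and the Estimation Error}

The data distribution of \cite{yang} is
\begin{equation}\label{eq:model}
p_0=\frac1K\sum_{k=1}^K\sum_{l=1}^{n_k}\pi_{k,l}\,
\cN\bigl(A_k\mu_{k,l},\,A_kU_{k,l}U_{k,l}^\top A_k^\top\bigr).
\end{equation}
Here $A_k\in\R^{D\times d_k}$ has orthonormal columns,
$U_{k,l}\in\R^{d_k\times d_{k,l}}$, $d_k\ge1$ and $0\le d_{k,l}\le d_k$. The sizes
$K,n_k,d_k,d_{k,l}$ are known. The probability vectors $(\pi_{k,l})_l$, the means
$\mu_{k,l}$ and the factors $U_{k,l}$ are unknown and unrestricted. Write
\[
S_k=\sum_{l=1}^{n_k}(1+d_{k,l}),\quad S=\sum_kS_k,\quad P=\sum_kd_kS_k,\quad
d=\max_kd_k,\quad \bar d_k=\min\{d_k,S_k\}.
\]
The modes of subspace $k$ span at most $\bar d_k$ dimensions. The parameter count
behind \eqref{eq:source} is the case $d_{k,l}=1$, in which $P=2\sum_kn_kd_k$.

\paragraph{Latent setting.}
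This is the setting of \cite{yang}. For each $k$ we have $n$ independent samples
from $p_{0,k}=\sum_l\pi_{k,l}\cN(\mu_{k,l},U_{k,l}U_{k,l}^\top)$ on $\R^{d_k}$. Let
$p_{t,k}$ be its noised density. The error of $\hat s=(\hat s_1,\dots,\hat s_K)$ is
\[
\cL(\hat s)=\sum_{k=1}^K\E_{x\sim p_{t,k}}\|\hat s_k(x)-\nabla\log p_{t,k}(x)\|^2 .
\]

\paragraph{Ambient setting.}
We have $n$ independent unlabeled samples from $p_0$ in total, and the error is
\[
\cL^{\rm amb}(\hat s)=\E_{x\sim p_t}\|\hat s(x)-\nabla\log p_t(x)\|^2 .
\]

\section{Control the Score Gap Without the Dimension}

This section gives the inequality that takes the place of a Lipschitz bound in
our analysis. For positive functions $p$ and $q$, define the score gap
\[
G_{p,q}(y)=\|\nabla\log q(y)-\nabla\log p(y)\|^2 .
\]

\begin{theorem}[Exponential Score Inequality]\label{thm:key}
Let $p$ and $q$ each be a mixture of at most $M$ Gaussians on $\R^D$, with all
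covariances $\succeq I$. Let $\epsilon\in(0,1]$ and
$\kappa=2^{13}\log^2(2^{12}M/\epsilon)$. Then
\begin{equation}\label{eq:key}
\int\sqrt{pq}\;\exp\bigl(G_{p,q}/\kappa\bigr)\le1+\epsilon .
\end{equation}
In particular, $\E_p\,G_{p,q}\le\kappa\bigl(\tfrac12\mathrm{KL}(p\|q)+\epsilon\bigr)$.
\end{theorem}

The last statement is a reverse log-Sobolev inequality that is free of the
dimension, the means, the weights and the condition numbers. We need the stronger
form \eqref{eq:key} because it multiplies over independent samples. It shows that
a mixture with high likelihood has a small score gap \emph{at the sample points}.

\smallskip\noindent\emph{Proof Overview.}
A computation for two Gaussians and Jensen's inequality give
$\int\sqrt{pq}\,e^{G_{p,q}/16}\le M$ (Lemmas \ref{lem:two} and \ref{lem:mix}). To
reduce $M$ to $1+\epsilon$, let $h=(p+q)/2$ and $u=(q-p)/(q+p)$. We follow the
quotient of $\int h\|\nabla u\|^2$ by $\int hu^2+\epsilon$ backward along the heat
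flow. If it were large, it would stay large long enough to force $\int hu^2>1$,
which is impossible since $|u|\le1$ (Lemma \ref{lem:freq}). Hence the Hellinger
deficit $1-\int\sqrt{pq}$ pays for the exponential factor.

\begin{remark}[Hellinger Accuracy Is Not Enough]\label{rem:hellinger}
Omitting a distant unit-covariance mode of weight $w$ in $\R^d$ costs order $w$ in
squared Hellinger distance. It costs about $wd$ in score error, even if the
estimated score is set to zero there. A Hellinger bound $P/n$ alone therefore
cannot certify a score error below order $\min\{d,dP/n\}$.
\end{remark}

\section{Reach the Minimax Rate With MoLR-MoG Modeling}

We first state the estimation error in the two settings and then describe the
estimator. Throughout, $n\ge4$, $\delta\in(0,1)$ and $\ell=\log(100nKd/\delta)$.

\subsection{Estimation Error}

\begin{theorem}[Latent Estimation Error]\label{thm:latent}
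In the latent setting there is an estimator $\hat s$ such that, for every
distribution \eqref{eq:model}, with probability at least $1-\delta$,
\[
\cL(\hat s)\le\frac{C}{\gamma_t^2}\sum_{k=1}^Kd_k
\min\Bigl\{1,\frac{S_k\ell^4}{n}\Bigr\}\le\frac{C\,P\,\ell^4}{n\,\gamma_t^2}.
\]
With $\delta=1/n$, the same bound holds for $\E\,\cL(\hat s)$.
\end{theorem}

This estimator uses only one noised copy of each sample. The theorem therefore
also holds when the samples come from $p_{t,k}$ instead of $p_{0,k}$.

\begin{theorem}[Ambient Estimation Error]\label{thm:ambient}
In each of the following cases there is an estimator for the ambient setting
that satisfies the stated bound with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If the $A_k$ are known, then
$\cL^{\rm amb}(\hat s)\le C\,dS\,\ell^4/(n\gamma_t^2)$.
\item[(b)] If the $A_k$ are unknown, then
$\cL^{\rm amb}(\hat s)\le C\bigl(dS+D\sum_k\bar d_k\bigr)\ell^4/(n\gamma_t^2)$.
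\item[(c)] Let $r=\max_{k,l}d_{k,l}$. If the $A_k$ are unknown and
$n\pi_{k,l}/K\ge6(r+1+\ell)$ for all $k,l$, then
$\cL^{\rm amb}(\hat s)\le C(r+1)S\,\ell^4/(n\gamma_t^2)$.
\end{enumerate}
With $\delta=1/n$, the bounds in (a) and (b) also hold in expectation.
\end{theorem}

When the $d_k$ are of the same order, $dS\asymp P$. For rank-one modes, the bound
in (c) is $C\ell^4\sum_kn_k/(n\gamma_t^2)$.

\begin{remark}[Comparison With Uniform Convergence]\label{rem:uniform}
A standard argument already sharpens the deviation bound \eqref{eq:source}.
Suppose, as in \cite[Lemma 5.2]{yang}, that the network $s_\theta$ is $L$-Lipschitz
in $\theta\in\R^P$ and lies pointwise within $b$ of the true score. The loss then
lies in $[0,b^2]$ and has variance at most $b^2\cL(\theta)$. Bernstein's inequality
on a $b/(nL)$-net gives, with probability $1-\delta$ and for all $\theta$,
\[
|\cL(\theta)-\widehat\cL_n(\theta)|
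\le C\bigl(\sqrt{\cL(\theta)\,\varepsilon_n}+\varepsilon_n\bigr),\qquad
\varepsilon_n=\frac{b^2}{n}\Bigl(P\log\bigl(3+\tfrac{2nC_1L}{b}\bigr)
+\log\tfrac2\delta\Bigr).
\]
This yields the rate $b^2P/n$ with $b\asymp(R+s_tB_\mu)/\gamma_t^2$. A ball that
contains most noised points has radius $R\gtrsim\gamma_t\sqrt d$, so
$b^2\gtrsim d/\gamma_t^2$. Up to logarithms, Theorem \ref{thm:latent} improves on
this localized bound by a factor of at least $d$, and by an unbounded factor as
$R/\gamma_t\to\infty$.
\end{remark}

\begin{remark}[The Estimator Must Leave the Network Class]\label{rem:improper}
Take $p_{0,k}$ with mass $1-1/(2n)$ at $0$ and mass $1/(2n)$ at $\mu$. With
probability at least $1/2$, the sample misses $\mu$. The score of a finite Gaussian
mixture tends to infinity in norm as $\|x\|\to\infty$, while the true score has
$L^2$ norm at most $\sqrt{d_k}/\gamma_t$ by \eqref{eq:tweedie}. Letting
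$\|\mu\|\to\infty$ shows that an estimator which outputs the score of a finite
mixture has unbounded worst-case error. Rare distant modes were identified as an
obstruction by Gupta et al.\ \cite{gupta}. Our estimator avoids it by clipping.
\end{remark}

\subsection{The Estimator}\label{sec:estimator}

One construction covers all cases. Its inputs are a number $d\ge1$, a nonempty
finite family $\cV$ of affine subspaces of $\R^D$ of dimension at most $d$, rank
bounds $r_1,\dots,r_M\le d$, and normalized noisy samples $Y_1,\dots,Y_n$ with
$n\ge2$. With $C_0$ a large universal constant, set
\[
S=\sum_{j=1}^M(1+r_j),\qquad N=\frac{100nd}{\delta},\qquad\lambda=\log N,\qquad
B=C_0\bigl(d\lambda+\log|\cV|\bigr).
\]

\paragraph{Step 1: Pilot and clipping.}
Let $m_0(y)$ be a point of $\bigcup_{V\in\cV}V$ nearest to $y$, with ties broken by
a fixed order on $\cV$. Let $s_0(y)$ be the projection of $m_0(y)-y$ onto the
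centered ball of radius $\sqrt D$. Let $\Pi_y$ be the projection onto the ball with
center $s_0(y)$ and radius $\sqrt B$. If $S>n$, output $\hat s=s_0$ and stop.

\paragraph{Step 2: Candidates.}
For each $V\in\cV$, fix an isometry $w\mapsto o_V+A_Vw$ from $\R^{\dim V}$ onto $V$.
Let $\Gamma=N^{-10}\mathbb Z\cap[-N^{10},N^{10}]$. A \emph{code} for $m\le n$ points
$y_1,\dots,y_m$ specifies the following for each $j\le M$:
\begin{itemize}
\item a weight $\rho_j\in\{0,n^{-2},2n^{-2},\dots,1\}$, subject to
$0<\sum_j\rho_j\le1$;
\item a subspace $V\in\cV$ and indices $i_0,\dots,i_{r_j}\in\{1,\dots,m\}$, with
repetitions allowed;
\item matrices $\bH\in\Gamma^{r_j\times(r_j+1)}$ and
$\bF\in\Gamma^{\dim V\times(r_j+1)}$.
\end{itemize}
To decode component $j$, put $w_a=A_V^\top(y_{i_a}-o_V)$ and
$\bW=[w_1-w_0,\dots,w_{r_j}-w_0]$. Define $\tilde\mu$ and $\tilde U$ by
\begin{equation}\label{eq:decode}
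[\,\tilde\mu-w_0,\ \tilde U\,]=\bW\bH+\bF .
\end{equation}
Let $\tilde p_j$ be the density of
$\cN(o_V+A_V\tilde\mu,\ A_V\tilde U\tilde U^\top A_V^\top+I_D)$. The code yields the
subprobability density $\sum_j\rho_j\tilde p_j$. Let $\cQ$ be the finite set of all
such densities.

\paragraph{Step 3: Selection.}
Let $\psi(x)=\max\{-B,\min\{x,B\}\}$, and define
\[
T(q,q')=\sum_{i=1}^m\psi\Bigl(\log\frac{q'(y_i)}{q(y_i)}\Bigr),\qquad
\hat q[y_1,\dots,y_m]\in\operatorname*{arg\,min}_{q\in\cQ}\ \max_{q'\in\cQ}T(q,q').
\]
To break ties, sort the points lexicographically and take the first minimizing
code in a fixed order. Then $\hat q$ is a measurable symmetric function of the
points.

\paragraph{Step 4: Add the query and average.}
For a query $y$, fit the mixture with $y$ included and evaluate its score at $y$:
\[
f_m(y)=\Pi_y\Bigl(\nabla_x\log\hat q[Y_1,\dots,Y_{m-1},y](x)\big|_{x=y}\Bigr),
\qquad
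\hat s(y)=\frac1{\lceil n/2\rceil}\sum_{n/2<m\le n}f_m(y).
\]

\begin{proposition}[General Error Bound]\label{prop:master}
Let $X\sim\sum_{j=1}^M\pi_j\nu_j$, where $\nu_j$ is a Gaussian on $\R^D$ of rank at
most $r_j$. Call $j$ \emph{covered} if $\nu_j$ is supported in a member of $\cV$,
and let $\eta$ be the total weight of the uncovered components. Let
$Y_1,\dots,Y_n$ be independent copies of $Y=X+Z$, with density $p$. Then
$\int p\,\|\hat s-\nabla\log p\|^2$ is always at most $8B+2+8D\eta$. With
probability at least $1-\delta$, it is at most
\[
C\lambda^2B\Bigl(\frac{S\lambda}{n}+\eta\Bigr)+8D\eta .
\]
\end{proposition}

\noindent\emph{Proof Overview.}
A code uses at most $S$ sample points. After clipping, each of them costs $O(B)$,
and $BS$ is the parameter count up to logarithms. On the other points,
Theorem \ref{thm:key} and a union bound control the score gap of every candidate by
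its likelihood (Lemma \ref{lem:uniform}). Some candidate has nearly the true
likelihood (Lemma \ref{lem:approx}), so the selected one has a small score gap on
the sample (Lemma \ref{lem:insample}). Since the query is one of the fitted points,
exchangeability turns this into a population bound without a further factor $B$.

\section{Lower Bound and Optimality}

We now show that the polynomial factors above cannot be reduced. The infima below
range over all estimators that see the clean samples, and the suprema range over
all distributions \eqref{eq:model} of the given sizes.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Suppose that $n_k\ge2$ for all $k$. In the latent setting,
\[
\inf_{\hat s}\sup_{p_0}\E\,\cL(\hat s)\ge
\frac1{64\gamma_t^2}\sum_{k=1}^Kd_k\min\Bigl\{1,\frac{S_k}{n}\Bigr\}.
\]
In the ambient setting with $n\ge K\max_kS_k$,
\[
\inf_{\hat s}\sup_{p_0}\E\,\cL^{\rm amb}(\hat s)\ge
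\begin{cases}
P/(64n\gamma_t^2)&\text{if the $A_k$ are known},\\[2pt]
\bigl(P+D\sum_k\bar d_k\bigr)/(128n\gamma_t^2)&\text{if the $A_k$ are unknown}.
\end{cases}
\]
\end{theorem}

Thus Theorem \ref{thm:latent} is optimal within a factor $C\log^4(nKd)$, for every
sample size, noise level and choice of dimensions. For $n\ge K\max_kS_k$, parts
(a) and (b) of Theorem \ref{thm:ambient} are optimal within the same factor when
the $d_k$ are of the same order.

\smallskip\noindent\emph{Proof Overview.}
A mode of rank $r$ and weight $(r+1)/(4n)$ is usually seen at most $r$ times, which
is too few to determine its affine hull. The true score removes the noise
orthogonal to that hull, and an estimator cannot. The hard instances have rare
modes whose scale is large compared with the noise, which is consistent with the
faster rate in Theorem \ref{thm:ambient}(c).

\section{Conclusion}

Under MoLR-MoG modeling, the optimal score error is the number of parameters
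divided by $n\gamma_t^2$, up to logarithms. This rate needs no bound on the radius,
the separation or the weights. Unknown subspaces cost only their own parameter
count. The upper bounds rest on a dimension-free inequality between the likelihood
ratio and the score gap of two finite Gaussian mixtures.

\smallskip\noindent\textbf{Future work and limitation.}
Our estimator searches an exponentially large set for each query. We do not show
that gradient descent on a score matching loss attains the same rate, and we do not
address the optimization results of \cite{yang}. A factor $\log^4$ separates the
upper and lower bounds. In the ambient setting with very unequal $d_k$, it remains
open whether $dS$ can be replaced by $P$.

\appendix
\section*{Appendix}

\section{The Exponential Score Inequality}

In this part we prove Theorem \ref{thm:key}. We start with two Gaussians, pass to
mixtures, and then localize along the heat flow.

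\subsection{A Global Moment Bound}

\begin{lemma}[Two Gaussians]\label{lem:two}
If $a$ and $b$ are Gaussian densities with covariances $\succeq\tau I$, then
$\int\sqrt{ab}\,\exp(\tau G_{a,b}/16)\le1$.
\end{lemma}

\begin{proof}
Let $H\preceq I/\tau$ be the average of the two precision matrices, and let $y_0$
maximize $ab$. Substitute $y=y_0+H^{-1/2}x$. This preserves the measure
$\sqrt{ab}\,dy$, and $\tau\|\nabla_yf\|^2\le\|\nabla_xf\|^2$ for every $f$. In the new
coordinates the precision matrices are $I\pm E$, with $E$ symmetric and $\|E\|<1$.
After a rotation $E$ is diagonal, and the integral factorizes.

It thus suffices to treat one dimension with $\tau=1$, precisions $1\pm\beta$ and
means $\pm v/(1\pm\beta)$. With $\varphi$ the standard normal density,
\[
\sqrt{ab}(x)=\varphi(x)(1-\beta^2)^{1/4}\exp\Bigl(-\frac{v^2}{2(1-\beta^2)}\Bigr),
\qquad G_{a,b}(x)=4(v-\beta x)^2 .
\]
The integral therefore equals
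\[
\frac{(1-\beta^2)^{1/4}}{(1-\beta^2/2)^{1/2}}
\exp\Bigl(\frac{v^2}{4-2\beta^2}-\frac{v^2}{2-2\beta^2}\Bigr).
\]
Both factors are at most $1$, the first because $(1-\beta^2/2)^2\ge1-\beta^2$.
\end{proof}

\begin{lemma}[Two Mixtures]\label{lem:mix}
Let $p=\sum_i\pi_ia_i$ and $q=\sum_j\rho_jb_j$ each be a mixture of at most $M$
Gaussians with covariances $\succeq\tau I$. Let $w_i=\pi_ia_i/p$,
$w_j'=\rho_jb_j/q$ and $W=\sum_{i,j}w_iw_j'G_{a_i,b_j}$. Then $G_{p,q}\le W$ and
$\int\sqrt{pq}\,e^{\tau W/16}\le M$.
\end{lemma}

\begin{proof}
We have
$\nabla\log q-\nabla\log p=\sum_{i,j}w_iw_j'(\nabla\log b_j-\nabla\log a_i)$, so
Jensen's inequality gives the first claim. Since $w_iw_j'\le1$,
\[
\sqrt{pq}\,w_iw_j'\le\sqrt{pq\,w_iw_j'}=\sqrt{\pi_i\rho_j}\sqrt{a_ib_j}.
\]
Jensen's inequality and Lemma \ref{lem:two} now give
\[
\int\sqrt{pq}\,e^{\tau W/16}
\le\sum_{i,j}\sqrt{\pi_i\rho_j}\int\sqrt{a_ib_j}\,e^{\tau G_{a_i,b_j}/16}
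\le\sum_i\sqrt{\pi_i}\,\sum_j\sqrt{\rho_j}\le M. \qedhere
\]
\end{proof}

\subsection{Localization Along the Heat Flow}

Let $p,q,M,\epsilon$ be as in Theorem \ref{thm:key}, and put
$\Lambda=32\log(2^{12}M/\epsilon)$. Then $\Lambda\ge256$ and $\kappa=8\Lambda^2$.

\begin{lemma}[Reverse Poincar\'e Inequality]\label{lem:freq}
For $h=(p+q)/2$ and $u=(q-p)/(q+p)$,
\[
\int h\|\nabla u\|^2\le\frac{\Lambda^2}{10}\Bigl(\int hu^2+\epsilon\Bigr).
\]
\end{lemma}

\begin{proof}
For $\tau\in[1/2,1]$, subtract $(1-\tau)I$ from every covariance in $p$ and $q$, and
define $h$ and $u$ from the resulting mixtures. These mixtures have covariances
$\succeq\tau I$ and solve $\partial_\tau=\frac12\Delta$. All derivatives of $u$ and
$\log h$ grow at most polynomially and $h$ has Gaussian tails, uniformly in $\tau$.
This justifies the differentiations and integrations by parts below. Put
\[
\Phi(\tau)=\int hu^2,\qquad J(\tau)=\int h\|\nabla u\|^2,\qquad
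Q(\tau)=\int h\,\nabla u^\top(\nabla^2\log h)\nabla u .
\]

\paragraph{The derivatives of $\Phi$ and $J$.}
Let $\mathcal A=\Delta+\nabla\log h\cdot\nabla$ and
$\square=\partial_\tau-\frac12\Delta-\nabla\log h\cdot\nabla$. Since
$\int h\,\mathcal AF=0$, we have $\frac{d}{d\tau}\int hF=\int h\,\square F$. Both $h$
and $hu$ solve the heat equation, so $\square u=0$. Differentiating in space gives
$\square\nabla u=(\nabla^2\log h)\nabla u$. From
$\square(F^2)=2F\,\square F-\|\nabla F\|^2$ we obtain
\[
\Phi'=-J,\qquad J'=2Q-\int h\|\nabla^2u\|_F^2 .
\]
Two integrations by parts give Bochner's identity
$\int h(\mathcal Au)^2=\int h\|\nabla^2u\|_F^2-Q$. Also $J=-\int hu\,\mathcal Au$, so
$J^2\le\Phi\int h(\mathcal Au)^2$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:Jprime}
J'=Q-\int h(\mathcal Au)^2\le Q-\frac{J^2}{\Phi+\epsilon}.
\end{equation}

\paragraph{The bound on $Q$.}
View $h$ as a mixture of at most $2M$ Gaussians, with posterior weights
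$w_\alpha(y)$, covariances $\Sigma_\alpha$ and scores $s_\alpha(y)$. Let
$\bar s=\sum_\alpha w_\alpha s_\alpha$ and
$v=\sum_\alpha w_\alpha\|s_\alpha-\bar s\|^2$. Since
$\nabla w_\alpha=w_\alpha(s_\alpha-\bar s)$,
\[
\nabla^2\log h=-\sum_\alpha w_\alpha\Sigma_\alpha^{-1}
+\sum_\alpha w_\alpha(s_\alpha-\bar s)(s_\alpha-\bar s)^\top\preceq vI .
\]
Moreover $u=\sum_\alpha\pm w_\alpha$, so $\|\nabla u\|^2\le v$. Apply
Lemma \ref{lem:mix} to the pair $(h,h)$, for which $W=2v$. As $\tau\ge1/2$, it gives
$\int he^{v/16}\le2M$. Using $v^2\le2^{11}e^{v/32}$, we get
\begin{equation}\label{eq:Q}
Q\le\Lambda J+\int_{v>\Lambda}hv^2
\le\Lambda J+2^{12}Me^{-\Lambda/32}=\Lambda J+\epsilon .
\end{equation}

\paragraph{The quotient.}
Let $\omega=J/(\Phi+\epsilon)=-(\log(\Phi+\epsilon))'$. By \eqref{eq:Jprime} and
\eqref{eq:Q},
\[
\omega'=\frac{J'}{\Phi+\epsilon}+\omega^2\le\Lambda\omega+1\le\Lambda(\omega+1).
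\]
Thus $\omega(\tau)+1\ge(\omega(1)+1)/e$ on $[1-1/\Lambda,1]$. Integrating over this
interval and using $0\le\Phi\le1$ gives
\[
\frac{\omega(1)+1}{e\Lambda}\le\frac1\Lambda+\log\frac{1+\epsilon}{\epsilon}
\le\frac1\Lambda+\frac\Lambda{32}.
\]
Therefore $\omega(1)\le e+e\Lambda^2/32\le\Lambda^2/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
Write $G=G_{p,q}$ and $\Phi=\int hu^2$. We have $\sqrt{pq}=h\sqrt{1-u^2}$, so
\begin{equation}\label{eq:deficit}
\int\sqrt{pq}\le1-\Phi/2 .
\end{equation}
Since $\kappa\ge32$, Lemma \ref{lem:mix} gives
\begin{equation}\label{eq:large}
\int_{G>\Lambda}\sqrt{pq}\,(e^{G/\kappa}-1)\le Me^{-\Lambda/32}\le\epsilon/2 .
\end{equation}
Next, $G=4\|\nabla u\|^2/(1-u^2)^2$. Considering $u^2\le1/2$ and $u^2>1/2$ separately
shows that $\min\{G,\Lambda\}\le16\|\nabla u\|^2+2\Lambda u^2$. Use $\sqrt{pq}\le h$,
the bound $e^x-1\le2x$ on $[0,1]$, and Lemma \ref{lem:freq}:
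\begin{equation}\label{eq:small}
\int_{G\le\Lambda}\sqrt{pq}\,(e^{G/\kappa}-1)
\le\frac2\kappa\bigl(1.6\Lambda^2+2\Lambda\bigr)(\Phi+\epsilon)
\le\frac{\Phi+\epsilon}{2}.
\end{equation}
The sum of \eqref{eq:deficit}, \eqref{eq:large} and \eqref{eq:small} is
\eqref{eq:key}. Its left side is $\E_p\exp(\frac12\log(q/p)+G/\kappa)$, so the last
claim of the theorem follows from Jensen's inequality.
\end{proof}

\section{Estimation Error Analysis}

In this part we prove Proposition \ref{prop:master}, using the notation of
Section \ref{sec:estimator}, and then deduce the two upper bounds. Write
$s^*=\nabla\log p$. We use the following standard inequality several times.

\begin{lemma}[Multiplicative Concentration]\label{lem:chernoff}
Let $\zeta_1,\dots,\zeta_m\in[0,1]$ be adapted to a filtration, and let $\bar\zeta_i$
be the conditional mean of $\zeta_i$ given the past. For $x>0$, each of
\[
\sum_i\zeta_i\le2\sum_i\bar\zeta_i+x,\qquad\quad
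\sum_i\bar\zeta_i\le2\sum_i\zeta_i+2x
\]
holds with probability at least $1-e^{-x}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^\zeta\le1+2\zeta$ and $e^{-\zeta}\le1-\zeta/2$. Hence
$\exp\sum_i(\zeta_i-2\bar\zeta_i)$ and $\exp\sum_i(\bar\zeta_i/2-\zeta_i)$ have mean at
most $1$. Apply Markov's inequality.
\end{proof}

\subsection{The Clipping Error}

\begin{lemma}[Pilot]\label{lem:pilot}
$\E\|\Pi_Ys^*(Y)-s^*(Y)\|^2\le1/n+4D\eta$.
\end{lemma}

\begin{proof}
The left side equals $\E(\|s_0(Y)-s^*(Y)\|-\sqrt B)_+^2$. By \eqref{eq:tweedie} and
Jensen's inequality, it is at most $\E(\|s_0(Y)+Z\|-\sqrt B)_+^2$. Condition on $X$.
The conditional expectation is always at most $4D$, since $\|s_0\|\le\sqrt D$. This
handles the event that $X$ lies in no member of $\cV$, which has probability at
most $\eta$.

Suppose that $X$ lies in a member of $\cV$. Then $\|Y-m_0(Y)\|\le\|Z\|$, which
rearranges to $\|m_0(Y)-X\|^2\le2\langle Z,m_0(Y)-X\rangle$. Let $P_V$ be the
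orthogonal projection onto the linear span of $V-X$, which has dimension at most
$d+1$. Then $\|m_0(Y)-X\|\le2\max_V\|P_VZ\|$. The projection that defines $s_0$ moves
$m_0(Y)-Y$ by at most $(\|Z\|-\sqrt D)_+$. Therefore
\[
\|s_0(Y)+Z\|\le F(Z):=2\max_{V\in\cV}\|P_VZ\|+(\|Z\|-\sqrt D)_+ .
\]
The function $F$ is $3$-Lipschitz. For $C_0$ large, its mean is at most
$2\sqrt{d+1}+2\sqrt{2\log|\cV|}+1\le\sqrt B/2$. Gaussian concentration gives
$\Pr(F>\sqrt B+x)\le e^{-B/72-x^2/18}$ for $x\ge0$. Hence
$\E(F-\sqrt B)_+^2\le18e^{-B/72}\le1/n$.
\end{proof}

\subsection{The Error on the Sample}

In this subsection we assume $S\le n$, fix $m\le n$, and form $\cQ$, $T$ and
$\hat q$ from $Y_1,\dots,Y_m$. Let $\kappa$ be as in Theorem \ref{thm:key} with
$\epsilon=1/n$. Since $M\le n$, we have $\kappa\le C\lambda^2$.

\begin{lemma}[Uniform Bound]\label{lem:uniform}
There is a number $\Xi\le CBS$ such that, with probability at least $1-N^{-2}$,
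every $q\in\cQ$ satisfies
\[
\frac12T(p,q)+\frac1\kappa\sum_{i=1}^m\min\{G_{p,q}(Y_i),4B\}\le\Xi .
\]
\end{lemma}

\begin{proof}
Fix a code and condition on the at most $S$ points that it indexes. The decoded
$q$ is then fixed, and the other points are independent with density $p$. Put
\[
g=\tfrac12\psi\bigl(\log(q/p)\bigr)+\kappa^{-1}\min\{G_{p,q},4B\}.
\]
Always $g\le B$. Where $\log(q/p)\ge-B$, we have
$e^g\le\sqrt{q/p}\,e^{G_{p,q}/\kappa}$. Elsewhere $e^g\le e^{-B/4}\le1/n$.
Inequality \eqref{eq:key} applies to $q$, because normalizing $q$ does not decrease
it and does not change its score. Thus $\E_pe^g\le1+2/n$, and
\[
\E\exp\sum_{i=1}^mg(Y_i)\le e^{BS}(1+2/n)^m\le e^{BS+2}.
\]
The logarithm of the number of codes is at most
\[
\sum_{j=1}^M\Bigl(\log(n^2+1)+\log|\cV|+(r_j+1)\log n+2d(r_j+1)\log(3N^{20})\Bigr)
\le CBS .
\]
Markov's inequality and a union bound over the codes finish the proof.
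\end{proof}

\begin{lemma}[A Good Candidate]\label{lem:approx}
With probability at least $1-4N^{-2}$, some $q^\circ\in\cQ$ satisfies
\[
\mathcal E:=\sum_{i=1}^m
\min\Bigl\{\Bigl|\log\frac{q^\circ(Y_i)}{p(Y_i)}\Bigr|,\,2B\Bigr\}
\le CB(S\lambda+m\eta).
\]
\end{lemma}

\begin{proof}
Write $p=\sum_j\pi_jp_j$ with $p_j=\nu_j*\cN(0,I_D)$. Call $j$ \emph{good} if it is
covered and $m\pi_j\ge2(r_j+1)+6\lambda$. The other components have total weight at
most $\eta+8S\lambda/m$. Apply Lemma \ref{lem:chernoff} with $x=3\lambda$. Outside an
event of probability $MN^{-3}\le N^{-2}$, each good component generates at least
$r_j+1$ of the $m$ points. Condition on component labels with this property.

\paragraph{An exact representation.}
Fix a good $j$, put $r=r_j$, and fix $V\in\cV$ containing the support of $\nu_j$. Let
$i_0,\dots,i_r$ be the first indices with label $j$. The coordinates of these
points in $V$ are
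\[
w_a=\mu+Ug_a+z_a,\qquad a=0,\dots,r.
\]
Here $(\mu,U)$ describes $\nu_j$, and $g_a\in\R^r$ and $z_a\in\R^{\dim V}$ are
independent standard Gaussians. Let $\bG$ and $\bZ$ have columns $g_a-g_0$ and
$z_a-z_0$ for $1\le a\le r$, so that $\bW=U\bG+\bZ$. Set
\[
\bH^*=\bG^{-1}[-g_0,\ I_r],\qquad \bF^*=-\bZ\bH^*-[z_0,\ 0].
\]
Then $\bW\bH^*+\bF^*=[\mu-w_0,\ U]$, and neither $\bH^*$ nor $\bF^*$ involves $\mu$ or
$U$. When $r=0$, only $\bF^*=-z_0$ is present.

Over all good $j$, the vectors $g_a,z_a$ have at most $2dS\le N$ coordinates. All of
them lie in $[-N,N]$ with probability at least $1-N^{-2}$. Given $g_0$ and the other
columns, a column of $\bG$ is a shifted standard Gaussian. Its distance from the
span of the other columns is therefore below $N^{-3}$ with probability at most
$N^{-3}$. With probability at least $1-N^{-2}$, this happens for no column and no
good $j$. The norms of the rows of $\bG^{-1}$ are the reciprocals of these
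distances. On these two events,
\[
\|\bG\|,\|\bZ\|\le N^2,\qquad\|\bG^{-1}\|\le N^4,\qquad
\|\bH^*\|\le N^6,\qquad\|\bF^*\|\le N^9 .
\]

\paragraph{Rounding.}
Round $\bH^*$ and $\bF^*$ entrywise to $\Gamma$. This changes each by at most
$N^{-9}$ in operator norm. Decode by \eqref{eq:decode}, and let
$\Sigma=UU^\top+I$ and $\tilde\Sigma=\tilde U\tilde U^\top+I$. Since
$\|\Sigma^{-1/2}\|\le1$ and $\|\Sigma^{-1/2}U\|\le1$, we have
$\|\Sigma^{-1/2}\bW\|\le2N^2$. Hence
\[
\bigl\|\Sigma^{-1/2}[\tilde\mu-\mu,\ \tilde U-U]\bigr\|\le(2N^2+1)N^{-9}\le N^{-6}.
\]
It follows that $v=\Sigma^{-1/2}(\tilde\mu-\mu)$ and
$\bC=\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}$ satisfy $\|v\|\le1/N$ and
$\|\bC-I\|\le1/N$.

The densities $\tilde p_j$ and $p_j$ have the same factor in the directions
orthogonal to $V$. With $x_j=x_j(y)=\Sigma^{-1/2}(A_V^\top(y-o_V)-\mu)$, this gives
\[
\log\frac{\tilde p_j}{p_j}
=-\tfrac12\log\det\bC+\tfrac12x_j^\top(I-\bC^{-1})x_j
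+x_j^\top\bC^{-1}v-\tfrac12v^\top\bC^{-1}v .
\]
The four terms have absolute values at most $d/N$, $\|x_j\|^2/N$,
$(1+\|x_j\|^2)/N$ and $1/N$. Thus
\[
|\tilde p_j-p_j|\le e_j:=p_j\bigl(e^{3(d+\|x_j\|^2)/N}-1\bigr).
\]
Under $p_j$, the vector $x_j$ is standard Gaussian of dimension at most $d$.
Therefore $\int e_j\le e^{3d/N}(1-6/N)^{-d/2}-1\le1/n$.

\paragraph{A deterministic envelope.}
Take $\rho_j=\lfloor n^2\pi_j\rfloor/n^2>0$ for good $j$, and $\rho_j=0$ otherwise.
The resulting $q^\circ\in\cQ$ satisfies
\[
|q^\circ-p|\le\bar e:=\sum_{j\text{ good}}(\pi_je_j+n^{-2}p_j)
+\sum_{j\text{ not good}}\pi_jp_j .
\]
The function $\bar e$ does not depend on the sample, and
$m\int\bar e\le m\eta+10S\lambda$. Considering $\bar e/p\le1/2$ and $\bar e/p>1/2$
separately gives
\[
\min\{|\log(q^\circ/p)|,2B\}\le4B\min\{\bar e/p,1\}.
\]
If no component is good, then $\bar e=p$ and this inequality holds for any
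$q^\circ\in\cQ$. Finally, apply Lemma \ref{lem:chernoff} without conditioning on the
labels. With probability at least $1-N^{-2}$,
\[
\sum_{i=1}^m\min\{\bar e(Y_i)/p(Y_i),1\}\le2m\int\bar e+2\lambda .
\]
The four exceptional events have total probability at most $4N^{-2}$.
\end{proof}

\begin{lemma}[In-Sample Error]\label{lem:insample}
With probability at least $1-5N^{-2}$,
\[
\sum_{i=1}^m\min\{G_{p,\hat q}(Y_i),4B\}\le C\lambda^2B(S\lambda+m\eta).
\]
\end{lemma}

\begin{proof}
Work on the events of Lemmas \ref{lem:uniform} and \ref{lem:approx}. The function
$\psi$ is $1$-Lipschitz with values in $[-B,B]$, so
$|T(q^\circ,q)-T(p,q)|\le\mathcal E$ for every $q$. Hence
$\max_qT(q^\circ,q)\le2\Xi+\mathcal E$. By the choice of $\hat q$, also
$T(\hat q,q^\circ)\le2\Xi+\mathcal E$. Since $T$ is antisymmetric,
\[
T(p,\hat q)\ge T(q^\circ,\hat q)-\mathcal E\ge-2\Xi-2\mathcal E .
\]
Lemma \ref{lem:uniform} with $q=\hat q$ now bounds the sum by
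$\kappa(2\Xi+\mathcal E)$.
\end{proof}

\subsection{From the Sample to the Population}

\begin{proof}[Proof of Proposition \ref{prop:master}]
By Lemma \ref{lem:pilot},
\begin{equation}\label{eq:split}
\int p\,\|\hat s-s^*\|^2
\le2\int p(y)\,\|\hat s(y)-\Pi_ys^*(y)\|^2\,dy+\frac2n+8D\eta .
\end{equation}
Both $\hat s(y)$ and $\Pi_ys^*(y)$ lie in the same ball of radius $\sqrt B$. This
proves the deterministic bound, which implies the second bound when $S>n$.

Assume $S\le n$. For $n/2<m\le n$, let
$\xi_m=\|f_m(Y_m)-\Pi_{Y_m}s^*(Y_m)\|^2\in[0,4B]$. Following \cite{acsz}, we
condition $\xi_m$ in both directions of time. In the forward direction,
\[
R_m:=\E[\xi_m\mid Y_1,\dots,Y_{m-1}]=\int p(y)\,\|f_m(y)-\Pi_ys^*(y)\|^2\,dy .
\]
For the backward direction, let $\mathcal H_m$ be generated by the unordered
collection $\{Y_1,\dots,Y_m\}$ and by $Y_{m+1},\dots,Y_n$. These $\sigma$-fields grow
as $m$ decreases, and $\xi_m$ is $\mathcal H_{m-1}$-measurable. Given $\mathcal H_m$,
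the fit $\hat q_m=\hat q[Y_1,\dots,Y_m]$ is fixed and $Y_m$ is uniform on the $m$
points. Since each $\Pi_y$ is a contraction,
\[
\bar R_m:=\E[\xi_m\mid\mathcal H_m]
\le\frac1m\sum_{i=1}^m\min\{G_{p,\hat q_m}(Y_i),4B\}.
\]
By Lemma \ref{lem:insample}, with probability at least $1-5nN^{-2}$, every $\bar R_m$
is at most $C\lambda^2B(S\lambda/n+\eta)$. Apply Lemma \ref{lem:chernoff} to
$\xi_m/(4B)$ with $x=\lambda$, once in each direction. With probability at least
$1-2/N$,
\[
\sum_mR_m\le2\sum_m\xi_m+8B\lambda\le4\sum_m\bar R_m+16B\lambda .
\]
By convexity, the integral on the right of \eqref{eq:split} is at most the average
of the $R_m$. This gives the stated bound. The total failure probability is at
most $5nN^{-2}+2/N\le\delta$.
\end{proof}

\subsection{The Latent and Ambient Bounds}

In each case we multiply the samples by $s_t/\gamma_t$, add independent standard
Gaussian noise, and apply Proposition \ref{prop:master}. Undoing the normalization
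multiplies the error by $\gamma_t^{-2}$. The statements in expectation follow by
using the deterministic bound of the proposition on the failure event, which has
probability at most $1/n$.

\begin{proof}[Proof of Theorem \ref{thm:latent}]
If $S_k\ell^4>n$, output $\hat s_k=0$. Its normalized error is at most $d_k$ by
\eqref{eq:tweedie}. Otherwise, apply the proposition in $\R^{d_k}$ with
$\cV=\{\R^{d_k}\}$ and confidence parameter $\delta/K$. Then $\eta=0$,
$\lambda\le\ell$ and $B\le C_0d_k\ell$, so the normalized error is at most
$Cd_kS_k\ell^4/n$. Sum over $k$ and take a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ambient}]
(a) Let $\cV$ consist of the ranges of the $A_k$. Then $\eta=0$ and $B\le Cd\ell$.

For (b) and (c), we build $\cV$ from the first $n_0=\lfloor n/2\rfloor\ge n/3$
normalized clean samples $X_1,\dots,X_{n_0}$. Conditionally on these, we apply the
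proposition to the other samples with confidence parameter $\delta/2$.

(b) Let $\cV$ consist of the linear spans of all sets of at most $d$ of these
points. Then $|\cV|\le n^d$ and $B\le Cd\ell$. To bound $\eta$, let $k_i$ be the
hidden subspace label of $X_i$. Let $E_{k,i}$ be the span of those of
$X_1,\dots,X_i$ that have label $k$. Let $\eta_i$ be the conditional probability
that a fresh labeled draw $(k,X)$ has $X\notin E_{k,i}$. The sequence $\eta_i$ is
nonincreasing.

The indicator of $X_i\notin E_{k_i,i-1}$ has conditional mean $\eta_{i-1}$. These
indicators sum to at most $\sum_k\bar d_k$, because each occurrence raises a
dimension. By Lemma \ref{lem:chernoff}, with probability at least $1-\delta/2$,
\[
n_0\,\eta_{n_0}\le2\sum_k\bar d_k+2\ell .
\]
Each $E_{k,n_0}$ belongs to $\cV$, and a Gaussian gives any subspace probability $0$
or $1$. Hence $\eta\le\eta_{n_0}\le C\ell\sum_k\bar d_k/n$. Substitute this into the
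proposition and use $\sum_k\bar d_k\le S$.

(c) Let $\cV$ consist of the affine hulls of all nonempty sets of at most $r+1$ of
the points, and use $r+1$ in place of $d$. Then $B\le C(r+1)\ell$. The assumption
on the weights implies that there are at most $n$ modes. By
Lemma \ref{lem:chernoff} with $x=\ell$, each mode generates at least $r+1$ of the
$n_0$ points, except with total probability $ne^{-\ell}\le\delta/2$. Almost surely,
$r+1$ draws from a Gaussian of rank at most $r$ affinely span its support. Hence
$\eta=0$.
\end{proof}

\section{The Minimax Lower Bound}

In this part we first bound the Bayes risk for a family of rare modes. We then
place this family inside the model \eqref{eq:model}.

\begin{lemma}[Rare Modes]\label{lem:rare}
For $j=1,\dots,J$, let $E_j\subseteq\R^D$ be a linear subspace of dimension
$e_j\ge1$. Take integers $0\le r_j\le e_j/2$ and weights $\pi_j\le(r_j+1)/(4n)$ with
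$\sum_j\pi_j\le1$. Draw independent matrices $W_j$, each with $r_j+1$ independent
standard Gaussian columns in $E_j$. Given these matrices and $a>0$, let $X$ equal
$aW_j(1,g^\top)^\top$ with probability $\pi_j$, where $g\sim\cN(0,I_{r_j})$, and let
$X=0$ otherwise. Let $p$ be the density of $Y=X+Z$. Then
\[
\liminf_{a\to\infty}\ \inf_{\hat s}\ \E\|\hat s(Y)-\nabla\log p(Y)\|^2
\ge\frac14\sum_j\pi_je_j .
\]
Here $\hat s$ is a possibly randomized estimator based on $n$ further independent
copies of $X$, and the expectation also averages over the $W_j$.
\end{lemma}

\begin{proof}
By \eqref{eq:tweedie} and orthogonality of conditional expectation,
\begin{equation}\label{eq:pyth}
\E\|\hat s(Y)-\nabla\log p(Y)\|^2
=\E\|\hat s(Y)+Z\|^2-\E\|\nabla\log p(Y)+Z\|^2 .
\end{equation}

\paragraph{The first term.}
Reveal to the estimator the labels and the vectors $\bar g=(1,g^\top)^\top$ of all
$n+1$ points. Suppose that the test point has label $j$ and that at most $r_j$
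training points have this label. By Markov's inequality, this event has probability
at least $3\pi_j/4$. Let $L\subseteq\R^{r_j+1}$ be the span of the vectors $\bar g$
of those training points. The vector $\bar g$ of the test point almost surely has a
nonzero component $\bar g^\perp$ orthogonal to $L$.

Reveal also the restriction of $W_j$ to $L$ and all the other matrices. These
determine the training sample. Now $Y$ is a known vector plus
$aW_j\bar g^\perp+Z$, and $aW_j\bar g^\perp$ is an independent Gaussian on $E_j$ with
variance $v=a^2\|\bar g^\perp\|^2$ in each direction. The least mean squared error
for $Z$ is therefore $e_jv/(1+v)$, which increases to $e_j$ as $a\to\infty$. By
monotone convergence, the first term of \eqref{eq:pyth} is at least
$\frac34\sum_j\pi_je_j-o(1)$, uniformly over $\hat s$.

\paragraph{The second term.}
Let $F_j=\{W_j(1,g^\top)^\top:g\in\R^{r_j}\}$ and $F_0=\{0\}$. Since $r_j+1\le e_j$,
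the columns of $W_j$ are almost surely linearly independent, so $0\notin F_j$ for
$j\ge1$. In particular, none of $F_0,\dots,F_J$ contains any $E_j$. Given label
$j\ge1$ and the matrices other than $W_j$, the point $X/a$ has a density on $E_j$.
It follows that $X/a$ almost surely lies only in the set $F_j$ of its own label.

Let $m(Y)$ be a point of $\bigcup_jaF_j$ nearest to $Y$. Then
$\|m(Y)-X\|\le2\|Z\|$. Almost surely, for all large $a$, the point $m(Y)$ is the
projection of $Y$ onto the correct $aF_j$. In that case $m(Y)-X$ is the projection of
$Z$ onto a fixed space of dimension $r_j$, where $r_0=0$. Given the matrices,
$Y-m(Y)$ is an estimate of $Z$ and $-\nabla\log p(Y)$ is the best one. By dominated
convergence,
\[
\E\|\nabla\log p(Y)+Z\|^2\le\E\|m(Y)-X\|^2
\longrightarrow\sum_j\pi_jr_j\le\frac12\sum_j\pi_je_j .
\]
Substituting the two bounds into \eqref{eq:pyth} proves the lemma.
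\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The model is invariant under scaling. It therefore suffices to bound the normalized
Bayes risk under the priors of Lemma \ref{lem:rare}. In each subspace, turn a mode
of smallest rank into a point mass at $0$ that carries all unused weight. Give the
other modes the ranks $r_{k,l}=\min\{d_{k,l},\lfloor d_k/2\rfloor\}$, and let $S_k'$
be the sum of $1+r_{k,l}$ over them. Since $n_k\ge2$ and
$1+r_{k,l}\ge(1+d_{k,l})/2$, we have $S_k/4\le S_k'\le S_k$.

\paragraph{Latent setting.}
For expert $k$, apply the lemma with $E_j=\R^{d_k}$ and weights
$(1+r_{k,l})/(4\max\{n,S_k'\})$. The resulting bound is
\[
\frac{d_k}{16}\min\Bigl\{1,\frac{S_k'}{n}\Bigr\}
\ge\frac{d_k}{64}\min\Bigl\{1,\frac{S_k}{n}\Bigr\}.
\]
Use independent priors for different $k$. The samples of the other experts then act
only as external randomness, so the bounds add.

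\paragraph{Ambient setting.}
Give mode $(k,l)$ the overall weight $(1+r_{k,l})/(4n)$. This is compatible with the
subspace weights $1/K$, because $n\ge KS_k$. Fix the $A_k$, and let $E_j$ be the
range of $A_k$ for the modes of subspace $k$. The lemma gives the bound
$\sum_kd_kS_k'/(16n)\ge P/(64n)$, whether or not the $A_k$ are known.

For unknown $A_k$ we use a second prior. For the same modes, choose integers
$0\le u_{k,l}\le1+r_{k,l}$ with $\sum_lu_{k,l}=\min\{d_k,S_k'\}\ge\bar d_k/4$. A mode
with $u_{k,l}\ge1$ gets rank $u_{k,l}-1$, overall weight $u_{k,l}/(4n)$ and
$E_j=\R^D$. The remaining modes are point masses at $0$. The modes of subspace $k$
span at most $d_k$ dimensions, so every realization has the form \eqref{eq:model}.
The lemma gives the bound $D\sum_k\bar d_k/(64n)$. The minimax risk is at least the
average of the bounds from the two priors.
\end{proof}

\end{document}
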